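# One Gaussian rotation for certified acceptance rates of likelihood-informed subspace MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-informed subspace (LIS) methods sample a high-dimensional posterior by running a Markov chain in a few directions and averaging the likelihood over the others. Cui, Tong and Zahm proved that, after the prior is transformed into a Gaussian, the acceptance rate lost through this averaging is controlled by the trace residual of a gradient matrix. Their result consists of two bounds, derived separately from a comparison theorem for pseudo-marginal chains and the sharp Gaussian Poincaré inequality. We obtain both from one short, self-contained computation, in which the current and the proposed Monte Carlo samples are rotated together. The computation lowers both stated constants. It also gives a rate in the sample size when the likelihood weights are unbounded but have a finite moment of order greater than one.

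## 1. Introduction

Consider the recovery of a parameter $x\in\mathbb R^d$ from data $y$. A likelihood $f(x;y)$ and a prior density $\pi^0$ determine the posterior
$$
\pi^y(x)=\frac1{\mathcal Z}f(x;y)\pi^0(x),\qquad 0<\mathcal Z<\infty .
$$
Exploring $\pi^y$ by Markov chain Monte Carlo (MCMC) is expensive for large $d$, but the data often constrain only $r\ll d$ directions. For Gaussian priors these directions can be read from a gradient matrix $H$. The part $\mathcal R$ of the trace of $H$ that they miss bounds the error of the reduced posterior [5, 9, 12]. The pseudo-marginal method [1] removes this error, using $m$ random samples of the remaining coordinates at each step [7, 11].

Cui, Tong and Zahm [6] extended this approach to heavy-tailed priors by a change of variables. Their main result on the subspace sampler [6, Proposition 4.4] compares its acceptance probability $\alpha_1$ with the acceptance probability $\alpha_*$ of an ideal chain that integrates out the remaining coordinates exactly. It states that
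$$
0\le \mathbb E[\alpha_*]-\mathbb E[\alpha_1]\le 2\sqrt{\mathcal R},\tag{1}
$$
and that, if the conditional likelihood $q$ is at most $C$,
$$
0\le \mathbb E[\alpha_*]-\mathbb E[\alpha_1]\le \sqrt{C\mathcal R/m}.\tag{2}
$$
This is the result that we reprove.

The proof in [6] starts from a bound of Andrieu and Vihola [2, Corollary 4]. This reduces the problem to estimating $\mathbb E|W-1|$, where $W$ is the normalized likelihood estimate. The proof then branches. For (1), it passes to a single sample, then to a Hellinger distance, then to the variance of $\sqrt q$, and applies the Gaussian Poincaré inequality. For (2), it passes to the variance of $q$ and applies the Poincaré inequality again, this time needing its sharp constant.

The shortest variant that we know from published results replaces the first branch by Pinsker's inequality and the Kullback–Leibler bound of [12], or by the bound on total variation in terms of Fisher information in [8]. This even gives the constant $1$ in (1), which is smaller than ours. However, it keeps the two branches, and it leaves the main work to a logarithmic Sobolev or Poincaré inequality.

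In this work, we estimate the difference $W-W'$ between the current and the proposed estimates directly. This turns out to make a sharp functional inequality unnecessary: integrating along a quarter circle is enough. One application of the Cauchy–Schwarz inequality then separates $\mathcal R$ from the largest weight, and (1) and (2) become the two ends of a single estimate.

Two ideas are borrowed, and each is proved below in one line. The pointwise comparison (7) comes from Lemma 1 and the proof of Proposition 2 in [2]. The rotation (8) is due to Pisier and Maurey [10]; see also [3, Theorem 1.1]. Our contribution is to apply the rotation to $W-W'$ and to bound the gradient through the largest weight.

Section 2 sets up the two samplers. Section 3 proves (1) and (2), and also gives a brief proof of the delayed acceptance bound of [6]. Section 4 tests the estimate on an explicit example.

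## 2. Subspace MCMC with a normalized prior

### 2.1. Reference coordinates and the trace residual

We write $\phi^0$ for the standard Gaussian density in any dimension. Let $T$ be a bijection that pushes $\phi^0$ forward to $\pi^0$. In the coordinate $z=T^{-1}(x)$, the posterior is
$$
\phi^y(z)=\frac1{\mathcal Z}g(z)\phi^0(z),\qquad g(z)=f(T(z);y).
$$
As in [6, Proposition 4.1], we take $g$ to be continuously differentiable. At zeros of $g$, where necessarily $\nabla g=0$, we set $\nabla\log g=0$.

Fix any orthogonal matrix $[U_r,U_\perp]$ with $U_r\in\mathbb R^{d\times r}$, and identify $z$ with $(z_r,z_\perp)=(U_r^Tz,U_\perp^Tz)$. The matrix $H=\int\nabla\log g\,(\nabla\log g)^T\,\mathrm d\phi^y$ has the trace residual
$$
\mathcal R=\operatorname{trace}(H)-\operatorname{trace}(U_r^THU_r)=\int\sigma^2\,\mathrm d\phi^y,
\qquad \sigma=\|\nabla_{z_\perp}\log g\|.
$$
Only the last expression is used. We assume that it is finite, since otherwise the upper bounds are vacuous; the proof of the lower bound does not use this assumption.

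The marginal likelihood, the conditional likelihood and the marginal posterior are
$$
\bar g(z_r)=\int g(z_r,z_\perp)\phi^0(z_\perp)\,\mathrm dz_\perp,\qquad
q(z)=\frac{g(z)}{\bar g(z_r)},\qquad
\phi^y(z_r)=\frac{\bar g(z_r)\phi^0(z_r)}{\mathcal Z}.
$$
We put $q=1$ where $\bar g(z_r)\in\{0,\infty\}$, which is a null set for the marginal posterior. With the reduced posterior $\widetilde\phi^y(z)=\phi^y(z_r)\phi^0(z_\perp)$ we have $\phi^y=q\,\widetilde\phi^y$. The definitions therefore give
$$
\int q(z_r,z_\perp)\phi^0(z_\perp)\,\mathrm dz_\perp=1,
\qquad
\int q\,\sigma^2\,\mathrm d\widetilde\phi^y=\mathcal R.\tag{3}
$$
We denote by $\|q\|_s$ the norm of $q$ in $L^s(\widetilde\phi^y)$. In particular, $\|q\|_1=1$.

### 2.2. The ideal and the pseudo-marginal samplers

Both samplers propose $z_r'$ from a density $p(\cdot\,|z_r)$ on $\mathbb R^r$. Put
$$
a=\phi^y(z_r)\,p(z_r'|z_r),\qquad a'=\phi^y(z_r')\,p(z_r|z_r'),
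$$
and let $\wedge$ denote the minimum. The ideal sampler [6, Algorithm 3] targets $\phi^y(z_r)$ and accepts with probability $\alpha_*=1\wedge(a'/a)$.

The pseudo-marginal sampler [6, Algorithm 1] carries samples $\xi_1,\dots,\xi_m\in\mathbb R^{d-r}$ along with $z_r$. It proposes fresh standard Gaussian samples $\xi_{m+1},\dots,\xi_{2m}$ along with $z_r'$. For a function $h$ on $\mathbb R^d$, write
$$
h_i=h(z_r,\xi_i)\quad(i\le m),\qquad h_i=h(z_r',\xi_i)\quad(i>m).
$$
The current and the proposed normalized estimates are
$$
W=\frac1m\sum_{i\le m}q_i,\qquad W'=\frac1m\sum_{i>m}q_i.\tag{4}
$$
This sampler targets the density $\phi^y(z_r)\,W\prod_{i\le m}\phi^0(\xi_i)$ and accepts with probability
$$
\alpha_1=1\wedge\frac{\phi^0(z_r')\,p(z_r|z_r')\sum_{i>m}g_i}{\phi^0(z_r)\,p(z_r'|z_r)\sum_{i\le m}g_i}
=1\wedge\frac{a'W'}{aW}.
$$

As in [2, 6], expected acceptance probabilities are taken with each chain at stationarity. Let $\xi=(\xi_1,\dots,\xi_{2m})$. The state and the proposal then have joint density $a$ for the first chain and $aW\phi^0(\xi)$ for the second. Writing $\mathbb E_0$ for expectation over standard Gaussian variables with $z_r,z_r'$ fixed, we get
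$$
\mathbb E[\alpha_*]=\iint a\wedge a'\,\mathrm dz_r\,\mathrm dz_r',
\qquad
\mathbb E[\alpha_1]=\iint\mathbb E_0[aW\wedge a'W']\,\mathrm dz_r\,\mathrm dz_r'.\tag{5}
$$

## 3. Acceptance rate analysis

### 3.1. The pseudo-marginal sampler

**Proposition 3.1.** *For every proposal density $p$, every $m\ge1$ and every $s\in[1,\infty]$ with $\|q\|_s<\infty$,*
$$
0\le\mathbb E[\alpha_*]-\mathbb E[\alpha_1]\le
\sqrt{\frac\pi2\,\frac{\|q\|_s}{(2m)^{1-1/s}}\,\mathcal R}.\tag{6}
$$

The choice $s=1$ is always allowed, and gives (1) with the constant $\sqrt{\pi/2}<2$. If $q\le C$, the choice $s=\infty$ gives (2) with the constant $\sqrt\pi/2<1$. Intermediate values of $s$ give a rate in $m$ for unbounded weights.

*Proof.* Fix $z_r,z_r'$ and let $F(\xi)=W-W'$. By (3), $\mathbb E_0W=\mathbb E_0W'=1$. Since $2(W\wedge W')=W+W'-|F|$, it follows that
$$
a\wedge a'\ \ge\ \mathbb E_0[aW\wedge a'W']\ \ge\ (a\wedge a')\,\mathbb E_0[W\wedge W']
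=(a\wedge a')\big(1-\tfrac12\mathbb E_0|F|\big).\tag{7}
$$

Let $\eta$ be an independent copy of $\xi$, and put $\xi(\theta)=\xi\cos\theta+\eta\sin\theta$. For each $\theta$, the position $\xi(\theta)$ and the velocity $\dot\xi(\theta)$ are independent standard Gaussian vectors. Using $\mathbb E_0F(\eta)=0$ and $\mathbb E|\mathcal N(0,1)|=\sqrt{2/\pi}$, we find
$$
\mathbb E_0|F|\le\mathbb E_0|F(\xi)-F(\eta)|
\le\int_0^{\pi/2}\mathbb E_0\big|\nabla F(\xi(\theta))\cdot\dot\xi(\theta)\big|\,\mathrm d\theta
=\sqrt{\frac\pi2}\,\mathbb E_0\|\nabla F\|.\tag{8}
$$
Inserting (7) and (8) into (5) gives
$$
0\le\mathbb E[\alpha_*]-\mathbb E[\alpha_1]\le\sqrt{\frac\pi8}\int\|\nabla F\|\,\mathrm d\mu,
\qquad
\mathrm d\mu=(a\wedge a')\,\phi^0(\xi)\,\mathrm dz_r\,\mathrm dz_r'\,\mathrm d\xi.\tag{9}
$$

For every $h\ge0$ and every $i$, we have $\int h_i\,\mathrm d\mu\le\int h\,\mathrm d\widetilde\phi^y$: bound $a\wedge a'$ by $a$ if $i\le m$ and by $a'$ if $i>m$, and integrate out the other variables. In particular, $\mu$ has mass at most one, and
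$$
\int\sum_i q_i\sigma_i^2\,\mathrm d\mu\le 2m\,\mathcal R,
\qquad
\int\max_i q_i\,\mathrm d\mu\le\big\|\max_i q_i\big\|_{L^s(\mu)}\le(2m)^{1/s}\|q\|_s .
$$
The first bound uses (3). The second uses $\max_iq_i^s\le\sum_iq_i^s$ when $s<\infty$, and is immediate when $s=\infty$.

Finally, each $\xi_i$ appears in only one term of $F$, so $\mu$-almost everywhere
$$
m^2\|\nabla F\|^2=\sum_iq_i^2\sigma_i^2\le\big(\max_iq_i\big)\sum_iq_i\sigma_i^2 .
$$
By the Cauchy–Schwarz inequality,
$$
\Big(\int\|\nabla F\|\,\mathrm d\mu\Big)^2
\le\frac{(2m)^{1/s}\|q\|_s\cdot2m\,\mathcal R}{m^2}
=\frac{4\,\|q\|_s\,\mathcal R}{(2m)^{1-1/s}} .
$$
Together with (9), this is (6). $\square$

Keeping $W$ and $W'$ together is what allows the rotation to reach (2). If one first splits $|W-W'|\le|W-1|+|W'-1|$, as in [2, 6], the same computation gives the constant $\sqrt{\pi/2}>1$. Nor does the rotation supply the Poincaré inequality needed in [6], since it yields the constant $\pi^2/8>1$ in place of $1$ (see [3, (1.4)]). In the proof above, the gradients of $W$ and $W'$ are orthogonal, which saves a factor $\sqrt2$ and more than covers this loss.

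### 3.2. The delayed acceptance step

When $T$ is known only approximately, the sampler targets an approximate posterior, and [6] corrects it by delayed acceptance [4]. The identity for the minimum used in (7) also handles this step. The following is [6, Proposition 4.5], with $2\sqrt2$ in place of $4\sqrt2$. Here $\mathrm D_{\rm Hell}(\nu,\hat\nu)=2^{-1/2}\|\sqrt\nu-\sqrt{\hat\nu}\|_{L^2}$.

**Proposition 3.2.** *Let $\hat\nu$ and $\nu=b\,\hat\nu$ be probability densities, and let the kernel $Q$ be reversible with respect to $\hat\nu$. The chain that proposes from $Q$ and accepts with probability $\alpha_2=1\wedge(b(x')/b(x))$ is reversible with respect to $\nu$. At stationarity,*
$$
\mathbb E[1-\alpha_2]\le\|\nu-\hat\nu\|_{L^1}\le2\sqrt2\,\mathrm D_{\rm Hell}(\nu,\hat\nu).
$$

*Proof.* The probability measure $J=\hat\nu(\mathrm dx)Q(\mathrm dx'|x)$ is symmetric. Accepted moves from $\nu$ have measure $(b(x)\wedge b(x'))\,J$, which is also symmetric. This proves reversibility. Both $b(x)$ and $b(x')$ have mean one under $J$, so
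$$
\mathbb E[1-\alpha_2]=\frac12\int|b(x)-b(x')|\,\mathrm dJ\le\int|b-1|\,\mathrm d\hat\nu=\|\nu-\hat\nu\|_{L^1}.
$$
The last bound follows from the Cauchy–Schwarz inequality and $\|\sqrt\nu+\sqrt{\hat\nu}\|_{L^2}\le2$. $\square$

## 4. An analytical example

We check how much the proof of Proposition 3.1 can lose for bounded weights.

**Example 4.1** (Weakly informed complement). Take $d=2$, $r=1$, the proposal $p(z_r'|z_r)=\phi^0(z_r')$, and
$$
g(z)=1+\varepsilon\sin(\varepsilon z_\perp),\qquad0<\varepsilon<1 .
$$
Then $\bar g=1$ and $q=g$. We may take $C=1+\varepsilon$, and
$$
0<\mathcal R\le\frac{\varepsilon^4}{1-\varepsilon},
\qquad
v:=\operatorname{var}_{\phi^0}(q)=\frac{\varepsilon^2}2\big(1-e^{-2\varepsilon^2}\big).
$$
Since $a=a'$, the acceptance loss is exactly $\frac12\mathbb E_0|W-W'|$. The variables $\sqrt m\,(W-W')$ have second moment $2v$ and converge in law to $\mathcal N(0,2v)$, so their absolute means converge to $2\sqrt{v/\pi}$. Hence
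$$
\lim_{m\to\infty}\frac{\mathbb E[\alpha_*]-\mathbb E[\alpha_1]}{\sqrt{C\mathcal R/m}}
\ge\sqrt{\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{1-e^{-2\varepsilon^2}}{2\pi\varepsilon^2}},
$$
and the right-hand side tends to $1/\sqrt\pi$ as $\varepsilon\to0$. Thus the rate $m^{-1/2}$ in (2) cannot be improved, and our constant $\sqrt\pi/2$ is within a factor $\pi/2$ of the best one.

## 5. Conclusion

We derived both pseudo-marginal acceptance bounds of [6] from one estimate on the difference between the current and the proposed likelihood averages. The proof uses the rotation invariance of the Gaussian, the fundamental theorem of calculus, and the Jensen and Cauchy–Schwarz inequalities. The subspace enters only through the trace residual, and the gain from more samples is governed by the largest of the $2m$ weights.
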